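\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\h}{\mathbf{h}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{How Much Machinery Does Finite Width Need?\\
An Inductive Proof of the Signal Energy Formula\\ for Linear Recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Seleznova's exact formula for the signal energies of
linear recurrences with complex Gaussian weights. Existing derivations rely on
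counting the cycles of random permutations or on the joint law of the Ginibre
eigenvalues. Ours uses neither, and has two steps: (i) a \emph{single integration
by parts} lowers the recurrent depth by one, at the price of extra factors
$\tr\W^r$; and (ii) once these factors are included in the statement, an
\emph{induction on depth} closes after three lines of algebra. The argument is
self-contained and treats all widths and depths at once.
\end{abstract}

\section{Introduction}\label{section:intro}

Whether a deep network can be trained depends on how the size of a signal changes
from layer to layer. Standard initializations are chosen to keep this size
constant on average~\cite{glorot}, and their analysis is usually carried out at
infinite width~\cite{poole}. A recurrent model, however, multiplies by one and the
same matrix at every step. Over a long sequence, the resulting correlations make
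the finite width visible.

For linear recurrences with complex Gaussian weights, Seleznova~\cite{seleznova}
determined this effect exactly. At width $n$ and depth $k$, the mean signal energy
is a normalized difference of a rising and a falling factorial. The scaling laws
of that paper, including the failure of the infinite-width prediction at depths of
order $\sqrt n$, are all consequences of this formula.

The proof in~\cite{seleznova} passes through two other subjects. Wick's theorem
turns the energy into a sum over permutations, whose terms are identified with
cycle counts of commutators. The sum is then evaluated by a theorem of
Dubach~\cite{dubach}, whose proof returns to Gaussian matrices and uses the
independence of high powers of their eigenvalues. The shortest existing route we
know skips the permutations by passing directly to an eigenvalue
statistic~\cite{sd}, but it still needs the joint eigenvalue law. The signal
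energy, on the other hand, is just a Gaussian average of a polynomial. We
therefore ask:
\begin{center}
\emph{Can the exact signal energy be computed directly, one recurrent step at a time?}
\end{center}
We show that it can. Section~\ref{section:setting} fixes the notation, and
Section~\ref{section:contributions} describes what is gained.

\subsection{Problem Setting}\label{section:setting}

We use the models of~\cite{seleznova}. Let $\W\in\mathbb C^{n\times n}$ have
independent proper complex Gaussian entries of variance $1/n$. Equivalently,
\begin{equation}\label{eq:weights}
\W=n^{-1/2}\G,\qquad
\G_{ab}\ \text{i.i.d.\ with density }\pi^{-1}e^{-|g|^2}\text{ on }\mathbb C.
\end{equation}
Given inputs $\x^{(0)},\dots,\x^{(t)}\in\mathbb R^n$, the hidden states are
\begin{align}
\textbf{Linear recurrent unit (LRU):}\qquad
&\h^{(t)}_{\mathrm{LRU}}:=\sum_{k=0}^t\W^k\x^{(t-k)},\label{eq:lru}\\
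\textbf{Linear recurrent network (RNN):}\qquad
&\h^{(k)}_{\mathrm{RNN}}:=\W^k\x^{(0)}.
\end{align}
Averaging over both weights and inputs gives the
\begin{equation}\label{eq:energies}
\textbf{Signal energies:}\qquad
S_{n,t}:=\frac1n\E\|\h^{(t)}_{\mathrm{LRU}}\|_2^2,\qquad
Q_{n,k}:=\frac1n\E\|\h^{(k)}_{\mathrm{RNN}}\|_2^2.
\end{equation}
We write $[z^n]f$ for the coefficient of $z^n$ in a formal power series $f$.

\subsection{Contributions}\label{section:contributions}

The formulas in this paper are known, and the contribution is their proof.
\begin{itemize}
\item \textbf{A self-contained proof by induction.} We prove the main theorem
of~\cite{seleznova} in full from integration by parts, the product rule, and the
geometric and binomial series. There are no Wick pairings, permutations,
characters or eigenvalues, and no result is imported from the literature.
\item \textbf{One argument for all widths and depths.} The width stays fixed
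throughout the induction. The cases $k<n$ and $k\ge n$ need no separate treatment,
and no polynomial interpolation in $n$ is used.
\end{itemize}

\paragraph{Outline.} The theorem and the idea of the proof are in
Section~\ref{section:main}, followed by a discussion in
Section~\ref{section:discussion}. Appendix~\ref{section:related} covers earlier
proofs and the ideas we borrow. Appendix~\ref{section:proof} contains the complete
proof.

\section{Exact Signal Energies at Finite Width}\label{section:main}

The following is Theorem~2.1 of~\cite{seleznova}.

\begin{theorem}[Finite-width signal energies]\label{thm:main}
Let $n\ge1$ and $k,t\ge0$, and let $\W$ be as in~\eqref{eq:weights}. Assume that
the inputs $(\x^{(0)},\dots,\x^{(t)})$ are independent of $\W$ and satisfy
$\E[\x^{(s)}\x^{(s)\top}]=\mathbb I_n$ for each $s$. They may depend on one
another arbitrarily. Then
\begin{equation}\label{eq:main}
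S_{n,t}=\sum_{k=0}^tQ_{n,k},\qquad
Q_{n,k}=\frac{F^+_{k+2}(n)-F^-_{k+2}(n)}{n^{k+1}(k+1)(k+2)},
\end{equation}
where $F^\pm_p(n):=\prod_{j=0}^{p-1}(n\pm j)$.
\end{theorem}

\begin{remark}[Inputs that are not whitened]\label{remark:inputs}
We also recover the extension in~\cite[Remark~1]{seleznova}. If
$\E[\x^{(s)}\x^{(s)\top}]=\Sigma^{(s)}$, the $k$-th term of the sum
in~\eqref{eq:main} is multiplied by $\tr(\Sigma^{(t-k)})/n$. See
Appendix~\ref{section:reduction}.
\end{remark}

\begin{remark}[A by-product]\label{remark:bipartite}
In Proposition~\ref{prop:closed} below, take $\ell=0$, let $\nu$ consist of $q$
copies of $r$, and expand $(1-z^r)^q$. This gives
\[
\E\bigl[\overline{\tr\G^{qr}}\,(\tr\G^r)^q\bigr]
=\frac1{qr+1}\sum_{j=0}^q(-1)^j\binom qjF^+_{qr+1}(n-jr),
\]
the bipartite Harer--Zagier formula that Dubach and Mai~\cite[Theorem~4.1]{dm}
derive from a decomposition of the Ginibre spectrum.
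\end{remark}

\subsection{Proof Idea}\label{section:idea}

Both energies are determined by $\E\tr((\G^*)^k\G^k)$. Integration by parts trades
one factor $\G^*$ for a derivative, which removes one factor $\G$ and cuts the
trace in two. One of the pieces is a pure power $\tr\G^j$, so the original moments
do not satisfy a closed recursion by this step alone. We therefore allow any
number of such factors from the start. When the derivative falls on one of them,
that factor is absorbed into the main trace, and no further type of term appears.

It remains to choose the induction hypothesis. The desired formula can be written as
\[
\E\tr\bigl((\G^*)^k\G^k\bigr)=k!\,[z^n]\,\frac{z\,(1-z^{k+1})}{(1-z)^{k+3}}.
\]
Its extension has one factor in the numerator for each trace: $1-z^{\ell+1}$ for
the main trace $\tr((\G^*)^k\G^\ell)$, and $1-z^r$ for each $\tr\G^r$. This product
form is that of Stanley's cycle formula~\cite{stanley}, from which we take only
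the shape of the answer. Since multiplying the coefficient of $z^n$ by $n$ amounts
to applying $z\,\frac{d}{dz}$, the induction step is a logarithmic derivative and
a geometric sum.

\section{Discussion}\label{section:discussion}

The exact finite-width formula follows from the Gaussian density by elementary
calculus. The recursion~\eqref{eq:recursion} behind the proof also isolates the
effect of weight sharing. Its first term matches a factor $\G^*$ with the factor
$\G$ from the same time step. With independent weights at each step this would be
the only term, and the energy would be exactly $1$. The other terms match
different time steps, and they account for all of the amplification.

\subsection{Limitations and Future Work}

The induction verifies a closed form that has to be supplied in advance. It also
uses complex weights in an essential way, since the derivative in $\G$ must
annihilate $\G^*$. For real weights it acts on the transposed factors too, and a
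larger family of moments arises. It would be interesting to find an induction
hypothesis for that family.

\appendix

\section{Related Work}\label{section:related}

\subsection{Earlier Routes to the Formula}

\paragraph{Cycle counting.} Alexeev and Zograf~\cite{az} identified
$\E\tr((\G^*)^k\G^k)$ as the generating polynomial of the Hultman numbers. Its
evaluation is equivalent to the Zagier--Stanley formula for the number of cycles
in a product of two long cycles, originally proved with characters of the
symmetric group~\cite{zagier,stanley}. Combinatorial proofs were later given
in~\cite{fv,cms,cr}. These are also elementary, but reaching
Theorem~\ref{thm:main} through them takes a Wick expansion, a translation of index
constraints into cycles, and then the enumeration itself.

\paragraph{Eigenvalues.} The moment $\E|\tr\G^{k+1}|^2$ can be computed from
Ginibre's eigenvalue density~\cite{ginibre}, as in~\cite{kpss}.
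Dubach~\cite{dubach} evaluates it for $n\le k+1$ using the independence of high
powers of the eigenvalues~\cite{hkpv}, and extends the result to all $n$ by
interpolation. Seleznova and D\"ornemann~\cite{sd} show by a short Wick argument
that this moment equals $(k+1)\,\E\tr((\G^*)^k\G^k)$. This route is brief once the
eigenvalue density is granted, but the density itself requires a matrix
decomposition and the computation of its Jacobian.

\subsection{Sources of the Present Argument}

\paragraph{The recursion.} Lemma~\ref{lemma:recursion} is a loop, or
Schwinger--Dyson, equation. Such equations are standard in random matrix theory;
see~\cite{df} for products of Ginibre matrices. The closest combinatorial
counterpart we know is the recursion for cycle structures of breakpoint graphs
in~\cite{apa}.

\paragraph{The induction hypothesis.} After a Wick expansion,
Proposition~\ref{prop:closed} is equivalent to Stanley's formula~\cite{stanley}
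for the product of a long cycle with a permutation of arbitrary cycle type.
Multi-trace moments of this kind also appear in gauge theory~\cite{kpss,beisert},
and a product with one factor per cycle already occurs in Boccara's integral
formula~\cite{boccara}. The general strategy of adding boundary components until a
recursion closes was applied to the Harer--Zagier numbers by Akhmedov and
Shakirov~\cite{as}. What we add is the observation that, with a generating
function in the width, the product formula can be checked against the loop
equation in three lines.

\section{Proof of Theorem~\ref{thm:main}}\label{section:proof}

We derive a recursion in Subsection~\ref{section:recursion}, solve it in
Subsection~\ref{section:induction}, and read off the signal energies in
Subsection~\ref{section:reduction}.

\subsection{A depth recursion via integration by parts}\label{section:recursion}

Let $\ell\ge0$ be an integer, and let $\nu$ be a finite, possibly empty, multiset
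of positive integers. Sums and products over $\nu$ respect multiplicity. We write
$\nu\cup j$ and $\nu\setminus r$ for adding one copy of $j$ and removing one copy
of $r$. Define
\begin{equation}\label{eq:moments}
k:=\ell+\sum_{r\in\nu}r,\qquad
p_\nu:=\prod_{r\in\nu}\tr\G^r,\qquad
M(\ell;\nu):=\E\bigl[\tr\bigl((\G^*)^k\G^\ell\bigr)\,p_\nu\bigr].
\end{equation}
We call $k$ the \emph{depth} of $(\ell;\nu)$, and we set $M(-1;\nu):=0$.

\begin{lemma}[Depth recursion]\label{lemma:recursion}
If $(\ell;\nu)$ has depth $k\ge1$, then
\begin{equation}\label{eq:recursion}
M(\ell;\nu)=n\,M(\ell-1;\nu)+\sum_{j=1}^{\ell-1}M(\ell-1-j;\nu\cup j)
+\sum_{r\in\nu}r\,M(\ell+r-1;\nu\setminus r).
\end{equation}
\end{lemma}

\begin{proof}
Let $\partial_{ab}:=\frac12(\partial_{\operatorname{Re}\G_{ab}}
-\mathrm i\,\partial_{\operatorname{Im}\G_{ab}})$. This operator differentiates in
$\G_{ab}$ and treats all conjugated entries as constants. Since
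$\partial_{ab}e^{-|\G_{ab}|^2}=-\overline{\G_{ab}}\,e^{-|\G_{ab}|^2}$, integration
by parts gives $\E[\overline{\G_{ab}}\,f]=\E[\partial_{ab}f]$ for every polynomial
$f$ in the entries and their conjugates.

Put $\A:=(\G^*)^{k-1}$, so that $\partial_{ab}\A=0$ and
$\tr((\G^*)^k\G^\ell)=\sum_{a,b}\overline{\G_{ab}}\,(\G^\ell\A)_{ab}$. Then
\[
M(\ell;\nu)=\sum_{a,b}\E\Bigl[\partial_{ab}\bigl((\G^\ell\A)_{ab}\,p_\nu\bigr)\Bigr].
\]
By the product rule,
\[
\partial_{ab}(\G^\ell\A)_{ab}=\sum_{j=0}^{\ell-1}(\G^j)_{aa}(\G^{\ell-1-j}\A)_{bb},
\qquad
\partial_{ab}\tr\G^r=r\,(\G^{r-1})_{ba}.
\]
Summing over $a$ and $b$, we obtain
\[
M(\ell;\nu)=\sum_{j=0}^{\ell-1}\E\bigl[\tr(\A\G^{\ell-1-j})\,\tr(\G^j)\,p_\nu\bigr]
+\sum_{r\in\nu}r\,\E\bigl[\tr(\A\G^{\ell+r-1})\,p_{\nu\setminus r}\bigr].
\]
Since $\tr\G^0=n$, this is~\eqref{eq:recursion}.
\end{proof}

\subsection{Solution of the recursion via induction on depth}\label{section:induction}

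\begin{proposition}\label{prop:closed}
Write $u_j:=1-z^j$. If $(\ell;\nu)$ has depth $k\ge0$, then
\begin{equation}\label{eq:closed}
M(\ell;\nu)=k!\,[z^n]\,\frac{z\,u_{\ell+1}\prod_{r\in\nu}u_r}{(1-z)^{k+3}}.
\end{equation}
\end{proposition}

\begin{proof}
For $k=0$ the claim reads $\tr\mathbb I_n=[z^n]\,z(1-z)^{-2}$, and both sides
equal $n$. Let $k\ge1$, and put
\[
P:=\frac{z\prod_{r\in\nu}u_r}{(1-z)^{k+2}},
\qquad\text{so that}\qquad
\frac{zP'}{P}=\frac{kz}{1-z}+\frac{1+z}{1-z}-\sum_{r\in\nu}\frac{rz^r}{u_r}.
\]
The moments on the right of~\eqref{eq:recursion} have depth $k-1$, so the
induction hypothesis applies to them. It also gives the correct value
$M(-1;\nu)=0$ when $\ell=0$, because $u_0=0$. Using $n\,[z^n]f=[z^n]\,zf'$ in the
first term, we get
\begin{equation}\label{eq:step}
M(\ell;\nu)=(k-1)!\,[z^n]\,P\cdot\Biggl(\frac{z(u_\ell P)'}{P}
+\sum_{j=1}^{\ell-1}u_ju_{\ell-j}+\sum_{r\in\nu}r\,\frac{u_{\ell+r}}{u_r}\Biggr).
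\end{equation}
The three terms in parentheses are
\begin{alignat*}{4}
\frac{z(u_\ell P)'}{P}
&=\frac{kz\,u_\ell}{1-z}&&{}-\ell z^\ell&&{}+u_\ell\,\frac{1+z}{1-z}
&&{}-u_\ell\sum_{r\in\nu}\frac{rz^r}{u_r},\\
\sum_{j=1}^{\ell-1}u_ju_{\ell-j}
&=\ell&&{}+\ell z^\ell&&{}-u_\ell\,\frac{1+z}{1-z},&&\\
\sum_{r\in\nu}r\,\frac{u_{\ell+r}}{u_r}
&=k-\ell&& && &&{}+u_\ell\sum_{r\in\nu}\frac{rz^r}{u_r}.
\end{alignat*}
The first line is the product rule. The second is the sum of
$u_ju_{\ell-j}=1+z^\ell-z^j-z^{\ell-j}$ over $0\le j<\ell$, where the term $j=0$
vanishes. The third uses $u_{\ell+r}=u_r+z^ru_\ell$ and $\sum_{r\in\nu}r=k-\ell$.

On adding the three lines, the last three columns cancel. What remains is
\[
\frac{kz\,u_\ell}{1-z}+k=\frac{k\,u_{\ell+1}}{1-z}.
\]
Substituting this into~\eqref{eq:step} gives~\eqref{eq:closed}.
\end{proof}

\subsection{From the trace moment to $Q_{n,k}$ and $S_{n,t}$}\label{section:reduction}

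\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\ell=k$ and $\nu=\emptyset$ in~\eqref{eq:closed}. By the binomial series,
\[
M(k;\emptyset)=k!\,[z^n]\,\frac{z-z^{k+2}}{(1-z)^{k+3}}
=k!\left[\binom{n+k+1}{k+2}-\binom{n}{k+2}\right]
=\frac{F^+_{k+2}(n)-F^-_{k+2}(n)}{(k+1)(k+2)}.
\]
Each input is whitened and independent of $\W$, so for every $s$,
\[
\frac1n\E\|\W^k\x^{(s)}\|_2^2
=\frac1n\E\tr\bigl((\W^k)^*\W^k\bigr)
=\frac{M(k;\emptyset)}{n^{k+1}}.
\]
The case $s=0$ is the formula for $Q_{n,k}$.

Next, $e^{\mathrm i\theta}\W$ has the same law as $\W$ for every real $\theta$.
Hence $\E[(\W^j)^*\W^k]$ is unchanged when multiplied by
$e^{\mathrm i(k-j)\theta}$, and so it vanishes for $j\ne k$. Expand the squared
norm of~\eqref{eq:lru}, in which every term is integrable by Cauchy--Schwarz.
Conditionally on the inputs, the cross terms have mean zero. Therefore
\[
S_{n,t}=\sum_{k=0}^t\frac1n\E\|\W^k\x^{(t-k)}\|_2^2=\sum_{k=0}^tQ_{n,k}.\qedhere
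\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{remark:inputs}]
The cross terms vanish as before. The law of $\W$ is invariant under unitary
conjugation, so $\E[(\W^k)^*\W^k]$ commutes with all unitary matrices and is
scalar. Taking its trace shows that the scalar is the value $Q_{n,k}$
in~\eqref{eq:main}. Thus $\E\|\W^k\x^{(s)}\|_2^2=Q_{n,k}\tr\Sigma^{(s)}$.
\end{proof}

\end{document}
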